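# Uniform Learning Under a Fixed Distribution: Noise Tolerance and Its Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*—Vidyasagar and Kulkarni, and Hammer, showed that a function class is probably uniformly approximately correct (PUAC) learnable from exact labels if and only if it has the shrinking width property. Here it is shown that the same property is equivalent to PUAC learnability when each label is handed to an adversary with probability $\alpha$, for every $\alpha<1/2$. No uniform convergence is assumed. If $n$ samples suffice for the width to shrink, then $O(\min\{n^2,\ n^{1+1/(\beta-1)}\log n\})$ noisy samples suffice for learning, where $(1-\alpha)^\beta=1/2$. Some concept classes need $\Omega(n^{1+1/\lceil\beta\rceil})$ samples, even if the noise only flips labels. Thus the cost of noise is polynomial, with a worst-case exponent that is $1+\alpha/\ln 2+O(\alpha^2)$ for small $\alpha$ and tends to 2 as $\alpha\to1/2$. We also extend PUAC learning to the model-free setting and characterize it for finite label sets and totally bounded hypothesis classes. For such problems, this answers the question left open by Vidyasagar and Kulkarni.**

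***Index Terms*—Fixed distribution, label noise, model-free learning, PUAC learning, shrinking width.**

## I. Introduction

In probably approximately correct (PAC) learning, the set of misleading samples may depend on the target. PUAC learning asks for one set of samples, of high probability, on which every target is learned. The requirement appears in [7] as simultaneous learnability, is developed in [16] and [17], and has recently been used for learning with queries in [11]. The main theorem of [17], one implication of which is due to Hammer [10], equates it with the shrinking width property: with high probability, any two functions that agree on the sample are close.

That theorem relies on exact labels. For PAC learning this is a minor restriction, since random label flips of rate $\alpha$ multiply the covering number bound of [4] by only $(1-2\alpha)^{-2}$ [17, Section VI]. The proof fixes the target before the sample is drawn, so it gives no PUAC guarantee. In [10] and [17], nearly consistent algorithms are shown to be PUAC under further hypotheses, such as uniform convergence of empirical means. Shrinking width alone does not make empirical risk minimization tolerate noise, as Example 1 shows.

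The first aim of this paper is to prove that no further hypothesis is needed, provided that the algorithm is changed. The second is to bound the number of additional samples from above and below. In contrast with the PAC bound just quoted, a constant factor is not enough at any positive noise rate. The third aim is to address the question raised at the end of [17], which asks for a definition and a characterization of model-free PUAC learning.

The closest general result that we know of is that of Blanc and Valiant [6]. It converts an $n$-sample algorithm that already resists a sample-oblivious adversary into one that resists a sample-adaptive adversary, using $O(n^4\log^2 d)$ samples when each point can be altered in $d$ ways. Our theorem starts from a noise-free hypothesis, allows real-valued labels, and has at most quadratic overhead.

Several tools are borrowed from combinatorics. The potential in Lemma 1 is adapted from the hard-core container algorithm of Campos and Samotij [8], and the accompanying union bound is of the kind used in [5]. The repair cost in Lemma 2 is a complemented form of the minimum fragment of Park and Pham [13], which descends from [2]. Comparing partial derivatives along a path of product measures is a device from percolation theory [1]. The step that yields the exponent $\beta$ is to show that deleting a noise set acts on the repair cost almost like independent thinning, even though that cost depends on the noise set.

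Section II recalls the noise-free theory, and Section III defines uniform learning from noisy labels. Section IV proves the main theorem. Lower bounds follow in Section V, and model-free learning is treated in Section VI. Section VII lists what remains open.

## II. Problem Formulation and Known Results

Let $(X,\mathcal S,P)$ be a probability space, let $\mathcal F$ be a family of measurable functions from $X$ to $[0,1]$, and put $d_P(f,g):=\int|f-g|\,dP$. An algorithm is a sequence of maps $A_m:(X\times[0,1])^m\to\mathcal F$. Events defined by quantifying over a class are assumed measurable, and computational cost is ignored.

Write $[m]:=\{1,\dots,m\}$. For $\mathbf x\in X^m$, define

$$\mathcal D(\mathbf x,\epsilon):=\{I\subseteq[m]:\ \exists f,g\in\mathcal F,\ d_P(f,g)>\epsilon,\ f(x_i)=g(x_i)\ \forall i\in I\}.$$

This family is *decreasing*, that is, closed under taking subsets. Let

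$$w(m,\epsilon):=P^m\{\mathbf x:[m]\in\mathcal D(\mathbf x,\epsilon)\},\qquad n(\epsilon):=\min\{n\ge1:w(n,\epsilon)\le 1/2\}.$$

*Definition 1 [17]:* The class $\mathcal F$ has the *shrinking width property* if $w(m,\epsilon)\to0$ for each $\epsilon>0$. An algorithm is *PUAC* if, for each $\epsilon>0$,

$$P^m\{\mathbf x:\exists f\in\mathcal F,\ d_P[f,A_m(\mathbf x,f(\mathbf x))]>\epsilon\}\to0.$$

It is *consistent* if its output always reproduces the labels.

*Theorem 1 [10], [17, Theorem 4]:* Shrinking width holds if and only if every consistent algorithm is PUAC, and if and only if some algorithm is PUAC.

The proof shows that a consistent algorithm fails at accuracy $\epsilon$ with probability at most $w(m,\epsilon)$, while every algorithm fails at accuracy $\epsilon/2$ with probability at least $w(m,\epsilon)$. Hence $n(\epsilon)$ is the noise-free sample complexity, up to a factor of two in the accuracy.

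We use two other known facts.

- Hoeffding's lemma [12] states that $Ee^{s(B-EB)}\le e^{s^2/8}$ for $B\in[0,1]$. Also by [12], the average of a $[0,1]$-valued function over all $n$-tuples of distinct indices from $m$ i.i.d. variables exceeds its mean by $t$ with probability at most $\exp(-2\lfloor m/n\rfloor t^2)$.
- If $h(q)$ is the probability of an increasing event on finitely many independent Bernoulli($q$) variables, then $h(q^s)\le h(q)^s$ for $s\ge1$ [9, Theorem 2.38].

## III. Uniform Learning from Noisy Labels

Fix $0<\alpha<1/2$, and put

$$\kappa:=1-2\alpha,\qquad \beta:=\frac{\ln2}{-\ln(1-\alpha)}>1.$$

Let the *noise set* $\xi\subseteq[m]$ contain each index independently with probability $\alpha$, independently of $\mathbf x$. Its law is denoted by $\nu_\alpha$. The learner knows $\alpha$ but does not see $\xi$.

*Definition 2:* Let $s_\alpha(m,\epsilon)$ be the probability, over $(\mathbf x,\xi)$, that there exist $f\in\mathcal F$ and $\mathbf y\in[0,1]^m$ with

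$$y_i=f(x_i)\ \ \forall i\notin\xi,\qquad d_P[f,A_m(\mathbf x,\mathbf y)]>\epsilon.$$

The algorithm is *$\alpha$-PUAC* if $s_\alpha(m,\epsilon)\to0$ for each $\epsilon>0$.

Both the target and the false labels may therefore be chosen after $\mathbf x$ and $\xi$ are known. This is a uniform version of malicious misclassification noise [14]. It includes the oracle of [3] and [17], which flips the labels in $\xi$.

The restriction $\alpha<1/2$ cannot be relaxed. At $\alpha=1/2$ the sets $\xi$ and $[m]\setminus\xi$ have the same law, and labels that follow $f$ on one of them and $g$ on the other are admissible for both targets.

*Example 1:* This example shows that minimizing the empirical risk does not work. Let $P$ be uniform on $[0,1]$, and let $0<a<\alpha$. Take the concept class consisting of $\emptyset$ and all sets $[0,a]\cup F$ with $F$ finite. Then $w(m,\epsilon)\le(1-a)^m$. Suppose that the target is $\emptyset$ and the labels in $\xi$ are flipped. The empirical risk of the target tends to $\alpha$, while that of $[0,a]\cup\{x_i:i\in\xi\}$ tends to $a(1-\alpha)<\alpha$. So every empirical risk minimizer eventually has error $a$. ■

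The remedy is to restrict where the disagreements may occur.

*Definition 3:* A *screen* assigns to each $\mathbf x\in X^m$ a family $\mathcal G(\mathbf x)$ of subsets of $[m]$. An algorithm is *consistent relative to the screen* if it returns some $h\in\mathcal F$ that matches the labels outside a member of $\mathcal G(\mathbf x)$, whenever such an $h$ exists.

The screen $\{\emptyset\}$ gives ordinary consistency.

## IV. Noise Tolerance and the Shrinking Width Property

In this section, screens are constructed by two combinatorial lemmas, and the main theorem is then deduced. The symbol $C$ denotes a sufficiently large absolute constant, and $C_\alpha$ one that depends only on $\alpha$.

Call a decreasing family $\mathcal D$ on $[m]$ *$n$-thin* if it contains at most three quarters of the $n$-element sets. Call a family $\mathcal G$ *separating* for $\mathcal D$ if

$$[m]\setminus(\xi\cup\xi')\notin\mathcal D\qquad\forall\,\xi,\xi'\in\mathcal G.$$

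An index is included in a random set *at rate $a$* if it is included with probability $1-e^{-a}$, independently of the other indices. Let $W_a$ include every index at rate $a$, and put $a_0:=2n/m$. If $a_0\le1$, then $|W_{a_0}|$ dominates a binomial variable with parameters $m$ and $n/m$, whose median is $n$. Hence every $n$-thin family satisfies

$$\Pr\{W_{a_0}\notin\mathcal D\}\ge1/8.\tag{1}$$

We write $W+v$ and $W-v$ for adding and removing an index. Throughout, $0<\delta<1$.

### A. A Quadratic Bound

*Lemma 1:* Suppose $\mathcal D$ is $n$-thin and

$$m\ge C\kappa^{-2}\left[n^2\ln(2/\kappa)+n\ln(2/\delta)\right].\tag{2}$$

Then there is a separating family with $\nu_\alpha(\mathcal G)\ge1-\delta$.

*Proof:* For a decreasing family $\mathcal E$ on $V\subseteq[m]$, let

$$\pi_a(\mathcal E):=\Pr\{W_a\cap V\in\mathcal E\},\qquad \phi_a:=-\ln\pi_a.$$

The subscript is omitted when $a=a_0$. For $v\in V$, define two families on $V-v$ by $\mathcal E_v^0:=\{I:I\in\mathcal E\}$ and $\mathcal E_v^1:=\{I:I+v\in\mathcal E\}$. Since

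$$\pi_a(\mathcal E)=e^{-a}\pi_a(\mathcal E_v^0)+(1-e^{-a})\pi_a(\mathcal E_v^1),$$

every $v$ satisfies

$$\phi(\mathcal E_v^0)\ge\phi(\mathcal E)-2n/m.\tag{3}$$

Suppose $\mathcal E$ and $V$ are nonempty. The inequality from [9], applied to complements, gives $\phi_{sa}\ge s\phi_a$ for $s\ge1$. Therefore

$$\sum_{v\in V}\left(1-\frac{\pi_a(\mathcal E_v^1)}{\pi_a(\mathcal E)}\right)=\frac{d}{da}\phi_a(\mathcal E)\ge\frac{\phi_a(\mathcal E)}a.$$

Because $-\ln u\ge1-u$ and $a_0|V|\le2n$, some $v$ satisfies

$$\phi(\mathcal E_v^1)\ge\phi(\mathcal E)+\phi(\mathcal E)/(2n).\tag{4}$$

Build a binary tree with root $(\mathcal D,[m])$. At a node $(\mathcal E,V)$ with both entries nonempty, query an index $v$ satisfying (4), and branch to $\mathcal E_v^0$ and $\mathcal E_v^1$.

Put $\rho:=64n^2/m$. Call a path from the root *sparse* if its length $t$ exceeds $m/(32n)$ and it takes at most $\rho t$ branches labeled 1. Let $\mathcal G$ consist of the sets $\xi$ that, for every sparse path, contain fewer than $(1-\rho)t/2$ of its $t$ queried indices.

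By (2), we have $\rho\le\kappa/2$ and $\rho\ln(e/\rho)\le\kappa^2/16$. There are at most $(e/\rho)^{\rho t}$ sparse paths of length $t$. By Hoeffding's inequality, each excludes $\xi$ with probability at most $e^{-\kappa^2t/8}$. Hence

$$1-\nu_\alpha(\mathcal G)\le\sum_{t>m/(32n)}e^{-\kappa^2t/16}\le32\kappa^{-2}e^{-\kappa^2m/(512n)}\le\delta.$$

Now suppose $T:=[m]\setminus(\xi\cup\xi')\in\mathcal D$. Descend the tree, taking branch 1 exactly when the queried index is in $T$. The current family always contains $T\cap V$, so the descent ends with $V=\emptyset$ and $\phi=0$. By (1), it starts with $\phi\ge1/8$. Let $t$ be the first time at which $\phi<1/16$, and let $k$ count the branches labeled 1 up to that time. From (3) and (4),

$$\frac1{16}>\frac18+\frac{k}{32n}-\frac{2nt}{m}.$$

Thus $t>m/(32n)$ and $k<\rho t$, so this path is sparse. At least $(1-\rho)t$ of its queried indices lie in $\xi\cup\xi'$. Consequently $\xi$ and $\xi'$ cannot both belong to $\mathcal G$. ■

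### B. A Bound That Improves as the Noise Decreases

Put $\gamma:=1+1/(\beta-1)=1/\log_2(2-2\alpha)$.

*Lemma 2:* Suppose $\mathcal D$ is $n$-thin and

$$m\ge C_\alpha\left[n^{\gamma}\ln(2n)+n\ln(2/\delta)\right].\tag{5}$$

Then there is a separating family with $\nu_\alpha(\mathcal G)\ge1-\delta$.

The idea is to count the deletions needed to move a random set into $\mathcal D$. If two typical noise sets violate separation, this count roughly doubles whenever the rate is divided by $1-\alpha$. It then outgrows the set itself.

*Proof: Step 1 (the repair cost).* For $S,W\subseteq[m]$, define

$$\sigma_S(W):=\min\{|\Delta|:\Delta\subseteq S,\ W\setminus\Delta\in\mathcal D\},$$
$$L_S(W):=\{v\notin W:\sigma_S(W+v)>\sigma_S(W)\},$$

where $\min\emptyset=\infty$. The function $\sigma_S$ is nondecreasing in $W$.

Suppose $[m]\setminus S\in\mathcal D$. Then $\sigma_S(W)\le|W|$, and adding an element of $S$ raises $\sigma_S$ by at most one. Let $U_S(W)\subseteq S\cap W$ be the union of all minimizers $\Delta$. Three properties are needed.

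First,

$$L_S(W)=L_U(W)\quad\text{for }U=U_S(W).\tag{6}$$

Indeed, $\sigma_U\ge\sigma_S$ everywhere, with equality at $W$. If $\sigma_S(W+v)=\sigma_S(W)$, then a minimizer for $W+v$ is also one for $W$. It therefore lies in $U$, and $\sigma_U(W+v)=\sigma_U(W)$.

Second, if $W$ includes each index $v$ at a rate $b_v\le a$, then

$$E|U_S(W)|\le(e^a-1)\,E|L_S(W)|.\tag{7}$$

To see this, note that $v\in U_S(W)$ implies $v\in W$ and $v\in L_S(W-v)$. By independence, the latter pair of conditions has probability $(e^{b_v}-1)\Pr\{v\in L_S(W)\}$.

Third, if $S=\xi\cup\xi'$, then

$$\sigma_S(W\setminus\xi)+\sigma_S(W\setminus\xi')\le\sigma_S(W).\tag{8}$$

For a minimizer $\Delta$, the sets $\Delta\setminus\xi$ and $\Delta\setminus\xi'$ are disjoint, and they repair $W\setminus\xi$ and $W\setminus\xi'$, respectively.

*Step 2 (the scales).* Let $N$ be the least integer with

$$(2-2\alpha)^N>64n.\tag{9}$$

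For $0\le j<N$, set

$$\eta_j:=\frac{1}{100\min\{j+1,N-j\}^{2}},\qquad\alpha_j:=\alpha+3\eta_j,\qquad a_{j+1}:=\frac{a_j}{1-\alpha_j}.$$

Since $1-\alpha_j\ge(1-\alpha)(1-6\eta_j)$ and $\sum_j6\eta_j<1/2$,

$$a_j\le2a_0(1-\alpha)^{-j},\qquad 0\le j\le N.\tag{10}$$

Also $(1-\alpha)^{-1}=(2-2\alpha)^{\gamma-1}$, so $a_N\le4n(128n)^{\gamma-1}/m$. Taking $C_\alpha$ large in (5) thus makes $a_N\ln m$ smaller than any prescribed constant depending on $\alpha$. We have $a_{j+1}\le(1-\alpha)^{N-1-j}a_N$ and $\eta_j\ge(N-j)^{-2}/100$. We may therefore assume that $m\ge3$ and

$$(e^{a_{j+1}}-1)\ln m\le\eta_j^2,\qquad0\le j<N.\tag{11}$$

*Step 3 (the screen).* Given $\xi$ and $t\in[0,1]$, let $W^\xi_{j,t}$ include the indices in $\xi$ at rate $(1-t)a_j$, and the other indices at rate $(1-t)a_j+ta_{j+1}$. Its law moves from that of $W_{a_j}$ to that of $W_{a_{j+1}}\setminus\xi$. With $W=W^\xi_{j,t}$, define

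$$\Gamma_j(\xi):=\int_0^1E\sum_{U\subseteq[m]}m^{-|U|}\exp\Big\{8\eta_j\big[\,|L_U(W)\cap\xi|-(\alpha+2\eta_j)|L_U(W)|\,\big]\Big\}\,dt.$$

Now draw $\xi$ from $\nu_\alpha$, and condition on $W$. The events $\{v\in\xi\}$, $v\notin W$, remain independent. By (11), each has probability

$$\frac{\alpha}{\alpha+(1-\alpha)e^{-ta_{j+1}}}\le\alpha e^{a_{j+1}}\le\alpha+\eta_j.$$

For fixed $U$, the set $L_U(W)$ is determined by $W$ and is disjoint from it. Hoeffding's lemma shows that each exponential has conditional mean at most one. Hence $E\,\Gamma_j(\xi)\le(1+1/m)^m\le e$. Put

$$\Lambda_j:=\ln(2^{j+1}e/\delta),\qquad\mathcal G:=\{\xi:\ln\Gamma_j(\xi)\le\Lambda_j\ \ \forall j<N\}.$$

Markov's inequality gives $\nu_\alpha(\mathcal G)\ge1-\delta$.

*Step 4 (separation).* Suppose that $\xi,\xi'\in\mathcal G$, $S=\xi\cup\xi'$, and $[m]\setminus S\in\mathcal D$. Abbreviate $L:=L_S(W)$, where $W=W^\xi_{j,t}$. In $\Gamma_j(\xi)$, retain only the term $U=U_S(W)$. By (6) and Jensen's inequality,

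$$\int_0^1E\Big\{8\eta_j\big[\,|L\cap\xi|-(\alpha+2\eta_j)|L|\,\big]-|U_S(W)|\ln m\Big\}\,dt\le\Lambda_j.$$

By (7) and (11), $E|U_S(W)|\ln m\le\eta_j^2E|L|$. Therefore

$$\int_0^1E\big[\,|L\cap\xi|-\alpha_j|L|\,\big]\,dt\le\frac{\Lambda_j}{8\eta_j}.\tag{12}$$

The derivative of $E\sigma_S(W)$ with respect to the rate of $v$ is $E[\sigma_S(W+v)-\sigma_S(W)]$. It is at least $\Pr\{v\in L\}$, with equality when $v\in\xi$. Along the path, the rates on $\xi$ have derivative $-(1-\alpha_j)a_{j+1}$, and the others have derivative $\alpha_ja_{j+1}$. Consequently

$$\frac d{dt}E\sigma_S(W^\xi_{j,t})\ge a_{j+1}E\big[\,\alpha_j|L|-|L\cap\xi|\,\big].$$

Let $G_j:=E\sigma_S(W_{a_j})$. Integrating and using (12) gives

$$E\sigma_S(W_{a_{j+1}}\setminus\xi)\ge G_j-\frac{a_{j+1}\Lambda_j}{8\eta_j}.$$

The same inequality holds for $\xi'$. Adding the two and using (8), we obtain

$$G_{j+1}\ge2G_j-\frac{a_{j+1}\Lambda_j}{4\eta_j}.$$

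By (1), $G_0\ge1/8$. Hence, by (10),

$$2^{-N}G_N\ge\frac18-50a_0\sum_{j\ge0}\frac{(j+1)^2\Lambda_j}{(2-2\alpha)^{j+1}}\ge\frac1{16}.$$

The last inequality follows from (5), because the series is $O_\alpha(\ln(2/\delta))$. On the other hand, $G_N\le ma_N\le4n(1-\alpha)^{-N}$. Together these give $(2-2\alpha)^N\le64n$, contrary to (9). ■

### C. The Main Theorem

*Theorem 2:* For every function class $\mathcal F$ and every $0<\alpha<1/2$, the following are equivalent:

i) $\mathcal F$ has the shrinking width property;

ii) there are screens with $\Pr\{\xi\in\mathcal G(\mathbf x)\}\to1$ such that every algorithm consistent relative to them is $\alpha$-PUAC;

iii) some algorithm is $\alpha$-PUAC for $\mathcal F$.

Moreover, suppose $n=n(\epsilon)$ is finite and

$$m\ge\min\left\{\frac{C}{\kappa^2}\Big[n^2\ln\frac2\kappa+n\ln\frac2\delta\Big],\ \ C_\alpha\Big[n^{1+1/(\beta-1)}\ln(2n)+n\ln\frac2\delta\Big]\right\}.\tag{13}$$

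Then there is a screen such that every algorithm consistent relative to it has $s_\alpha(m,\epsilon)\le\delta$.

*Proof:* We begin with the quantitative statement. The fraction of $n$-element sets that belong to $\mathcal D(\mathbf x,\epsilon)$ has mean $w(n,\epsilon)\le1/2$. By Hoeffding's inequality, this family is $n$-thin except with probability $\exp(-\lfloor m/n\rfloor/8)\le\delta/2$.

When it is thin, let $\mathcal G(\mathbf x)$ be the separating family given by Lemma 1 or Lemma 2, with $\delta/2$ in place of $\delta$. Otherwise, let $\mathcal G(\mathbf x)$ be empty. The choice can be made a function of $\mathcal D(\mathbf x,\epsilon)$, which takes finitely many values, so it is measurable. Then $\Pr\{\xi\in\mathcal G(\mathbf x)\}\ge1-\delta$.

On this event, consider any target $f$ and any labels that equal $f$ outside $\xi$. The target itself is an admissible output. Hence the algorithm returns some $h$ that matches the labels outside a set $\xi'\in\mathcal G(\mathbf x)$. The functions $f$ and $h$ agree on $[m]\setminus(\xi\cup\xi')$, which is not in $\mathcal D(\mathbf x,\epsilon)$. Therefore $d_P(f,h)\le\epsilon$.

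i) $\Rightarrow$ ii) Every $n(\epsilon)$ is finite. Apply the preceding construction with $\epsilon=\delta$ tending to zero slowly enough for (13) to hold.

ii) $\Rightarrow$ iii) For each labeled sample, select an admissible output if there is one.

iii) $\Rightarrow$ i) Exact labels are permitted in Definition 2, so an $\alpha$-PUAC algorithm is PUAC. Now apply Theorem 1. ■

## V. Lower Bounds on the Cost of Noise

In this section, it is shown that the exponents in (13) are asymptotically the best possible at both ends of the range of $\alpha$.

*Theorem 3:* Let $0<\alpha<1/2$. Let $\theta=1+1/\lceil\beta\rceil$, or let $\theta=2k/(k+1)$ for a positive integer $k$ with $[(1-\alpha)/\alpha]^k\le3/2$. There is $c_\alpha>0$ such that, for all large $n$, some concept class has the shrinking width property, has $n(1/4)\le n$, and forces

$$s_\alpha(m,1/4)>0.4\qquad\text{whenever } m\le c_\alpha n^\theta$$

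for every algorithm. This holds even if the noise simply flips the labels in $\xi$ and the output may lie outside the class.

*Proof:* Let $r=\lceil\beta\rceil\ge2$ in the first case, and $r=1$ in the second. Put

$$M:=\left\lfloor\frac14\Big(\frac{n}{8r+8}\Big)^{r+1}\right\rfloor,\qquad X_1:=\{0,\dots,r\}\times\mathbb Z_M\times[M^2].$$

Let $X$ be the disjoint union of $X_1$ and $[0,1]$, carrying uniform measures of mass $1/4$ and $3/4$. Call the first two coordinates of a point of $X_1$ its *part* and its *residue*. An *edge* consists of one point from each part, with residues summing to zero. Define

$$\mathcal C:=\{\emptyset\}\cup\{X\setminus F:\ F\text{ is finite and contains no edge}\}.$$

Two concepts that agree on the finite set $X_1$ are at distance zero, so $\mathcal C$ has the shrinking width property. Nonempty concepts are within $1/4$ of each other and at distance at least $3/4$ from $\emptyset$. Thus $w(n,1/4)$ is the probability that $n$ sample points contain no edge.

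For large $n$, with probability at least $3/4$, every part receives at least $n/(8r+8)$ points. Given the parts, the zero-sum events for distinct tuples are pairwise independent, and their expected number is then at least 4. By Chebyshev's inequality, none occurs with conditional probability at most $1/4$. Hence $n(1/4)\le n$.

Call $\mathbf x\in X^m$ *ambiguous* if its points are distinct and there is a coupling of $\xi,\xi'\sim\nu_\alpha$ for which $F:=\{x_i:i\notin\xi\triangle\xi'\}$ never contains an edge. In that case, the target $\emptyset$ with flips on $\xi$ and the target $X\setminus F$ with flips on $\xi'$ produce the same labels. No hypothesis is within $1/4$ of both. So at least one of $(\mathbf x,\xi)$ and $(\mathbf x,\xi')$ is a failure, and

$$2s_\alpha(m,1/4)\ge\Pr\{\mathbf x\text{ is ambiguous}\}.$$

It remains to show that the right side is at least $0.9$. In both cases below $m\le M$, so the points are distinct except with probability $1/M$.

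*First case.* Suppose $m^r\le M/10$. Consider the hypergraph on $[m]$ formed by the sampled edges. If each of $j$ given index sets has an index belonging to none of the others, then all are edges with probability at most $M^{-j}$.

If the vertex–edge incidence graph has a cycle, a shortest one yields one of two configurations. Either two edges share at least two indices, or $j\ge3$ edges are arranged cyclically on $rj$ indices, with consecutive edges sharing one index. In both, each edge has a private index. The probability of a cycle is therefore at most

$$2(m^r/M)^2+\sum_{j\ge3}(m^r/M)^j<0.03.$$

When there is no cycle, root each component at a vertex. Each edge then has $r$ child vertices, and these sets of children are disjoint.

On $r$ indices, every atom of $\nu_\alpha$ has mass at most $(1-\alpha)^r\le1/2$. Lay out the atoms as arcs of a circle, and let a uniform point and its antipode select $\xi$ and $\xi'$. The two selections differ almost surely. Do this independently on each set of children, and take $\xi=\xi'$ elsewhere. Then $\xi\triangle\xi'$ meets every sampled edge, as required.

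*Second case.* Here $X_1$ splits into $M$ blocks with two sides each, and the edges join opposite sides of a block. If $m^{k+1}\le M^k/20$, then with probability at least $0.95$ no block receives more than $k$ points. It suffices to couple the noise within each block so that $\xi'$ is the complement of $\xi$ on at least one side.

Let $\nu_1,\nu_2$ be the noise laws on the two sides, and let $\nu_i^c$ be their images under complementation. The choice of $k$ gives $\frac23\nu_i\le\nu_i^c\le\frac32\nu_i$. Write $\min\{\nu_2,\nu_2^c\}=(1-u)\lambda$, where $\lambda$ is a probability measure invariant under complementation and $u\le1/3$. Then

$$\nu_1\otimes\nu_2=\nu_1\otimes[\nu_2-(1-u)\lambda]+u\,\nu_1^c\otimes\lambda+[(1-u)\nu_1-u\nu_1^c]\otimes\lambda,$$

and all three terms are nonnegative. Couple the first term to the second, and the second to the first, by complementing side 1. Couple the third term to itself by complementing side 2. This is the desired coupling. ■

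Let $M_\alpha(n)$ be the worst-case number of samples needed to achieve $s_\alpha(m,\epsilon)\le1/4$, over all problems with $n(\epsilon)\le n$. Theorems 2 and 3 give the following.

*Corollary 1:* Every limit point $g$ of $\ln M_\alpha(n)/\ln n$ satisfies

$$1+\frac1{\lceil\beta\rceil}\le g\le\min\Big\{2,\ 1+\frac1{\beta-1}\Big\}.$$

Moreover, $g=1+\alpha/\ln2+O(\alpha^2)$ as $\alpha\to0$, and $g\ge2-O(1-2\alpha)$ as $\alpha\to1/2$.

For example, at a noise rate of one percent the exponent lies between $1.0144$ and $1.0148$.

## VI. Model-Free PUAC Learning

Let $X$ be standard Borel, and let $Y$ be a finite label set. As in [17], we are given a family $\overline{\mathcal P}$ of laws on $X\times Y$ with common marginal $P$, a hypothesis class $\mathcal H$, and a loss $\ell$ with values in $[0,1]$. The risk is $J(h,\overline P):=\int\ell(y,h(x))\,d\overline P$. Say that $h$ is *$\epsilon$-bad* for $\overline P$ if $J(h,\overline P)>\inf_{g\in\mathcal H}J(g,\overline P)+\epsilon$.

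To ask for simultaneous success, all the laws must be realized on one probability space. Fix a standard Borel probability space $(\Omega,\lambda)$ of hidden noise, and put $Z:=X\times\Omega$ and $\mu:=P\otimes\lambda$. For each $\overline P$, fix a measurable map $y_{\overline P}:Z\to Y$ such that $(x,y_{\overline P}(x,\omega))$ has law $\overline P$. Conditional quantile functions always provide such maps, and the results below hold for any choice.

*Definition 4:* An algorithm is *model-free PUAC* if, for each $\epsilon>0$, the following event has $\mu^m$-probability tending to zero: for some $\overline P\in\overline{\mathcal P}$, the output on $(x_i,y_{\overline P}(z_i))_{i\le m}$ is $\epsilon$-bad for $\overline P$.

For noise-free concept learning, this reduces to Definition 1.

Let $K_n(h,\epsilon)$ be the set of all sequences $(z_i,y_{\overline P}(z_i))_{i\le n}$ such that $h$ is $\epsilon$-bad for $\overline P$. Let $\mathcal R$ be the set of all laws on $Z\times Y$ with marginal $\mu$. The *visible law* of $R\in\mathcal R$ is its marginal on $X\times Y$. The sets $K_n$ and the algorithms are assumed measurable.

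*Definition 5:* The *model-free shrinking width property* holds if, for every $\epsilon>0$ and every law $Q$ on $X\times Y$ with marginal $P$, there is $h\in\mathcal H$ such that

$$R^n[K_n(h,\epsilon)]\to0\qquad\text{for each }R\in\mathcal R\text{ with visible law }Q.$$

This condition involves no algorithm and no uniform rate of convergence. Note that $Q$ need not belong to $\overline{\mathcal P}$. The use of product measures of sets of realizable samples is in the spirit of Talagrand's criterion for uniform convergence [15].

### A. Sufficiency

*Theorem 4:* The model-free shrinking width property implies that a model-free PUAC algorithm exists. For each fixed $\epsilon$, an exponentially small failure probability is attained by a rule that uses only the label counts in the cells of a fixed finite partition of $X$.

*Proof:* Identify $\mathcal R$ with a weak\* compact subset of $L^\infty(\mu)^Y$, and topologize the visible laws in the same way.

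Fix $K=K_n(h,\epsilon)$ and $\eta>0$. By approximation with rectangles, there are a finite partition $\mathcal A$ of $Z$, a set $K'$ determined by cells and labels, and a set $B\subseteq Z^n$ with $\mu^n(B)\le\eta$, such that $K$ and $K'$ coincide whenever $\mathbf z\notin B$. Then $|R^n(K)-R^n(K')|\le\eta$ on $\mathcal R$. Since $R^n(K')$ is a polynomial in the numbers $R(A\times\{y\})$, the map $R\mapsto R^n(K)$ is continuous.

The sets $\{R:R^n[K_n(h,\epsilon)]\ge1/2\}$ are therefore compact, and they decrease with $n$. Let $\mathcal Q(h,n)$ be the corresponding compact sets of visible laws. If $Q\in\mathcal Q(h,n)$ for all $n$, compactness gives a single $R$ with visible law $Q$ and $R^n[K_n(h,\epsilon)]\ge1/2$ for all $n$. So Definition 5 implies $\bigcap_{h,n}\mathcal Q(h,n)=\emptyset$. Hence finitely many sets $\mathcal Q_j=\mathcal Q(h_j,n_j)$ already have empty intersection.

In each tuple from $\prod_j\mathcal Q_j$, two laws differ on some set $A\times\{y\}$. By compactness of this product, there are a finite partition $\Pi$ of $X$ and $\tau>0$ such that, in every tuple, two of the histograms on $\Pi\times Y$ are more than $2\tau$ apart in $\ell_1$. Consequently, the observed histogram is farther than $\tau$ from all the histograms of some $\mathcal Q_j$. The rule returns $h_j$ for the first such $j$.

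Fix $j$, and write $n=n_j$ and $K=K_n(h_j,\epsilon)$. Choose $\mathcal A,K',B$ as above, with $\eta=1/10$ and with $\mathcal A$ refining the partition induced by $\Pi$. Let $\hat\mu$ be the empirical law of $z_1,\dots,z_m$. By Hoeffding's inequality, outside an event of exponentially small probability, at most one fifth of the $n$-tuples of distinct indices fall in $B$, and

$$\zeta:=\sum_{A\in\mathcal A}|\hat\mu(A)-\mu(A)|\le\min\{\tau,1/(10n)\}.$$

This event does not depend on $\overline P$.

Now take any $\overline P$ for which $h_j$ is $\epsilon$-bad, and let $\hat R$ be the empirical law of $(z_i,y_{\overline P}(z_i))_{i\le m}$. Every $n$-tuple from this sample lies in $K$, so $\hat R^n(K')\ge4/5-n^2/m$. Define $R\in\mathcal R$ by drawing the label, within each cell, according to the empirical label frequencies of that cell, and arbitrarily in empty cells. The histograms of $R$ and $\hat R$ on $\mathcal A\times Y$ differ by $\zeta$. For $m\ge10n^2$, it follows that

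$$R^n(K)\ge4/5-n^2/m-n\zeta-1/10\ge1/2.$$

The visible law of $R$ thus belongs to $\mathcal Q_j$, and its histogram is within $\tau$ of the observed one. So $h_j$ is not returned.

A union bound over $j$ proves the claim for fixed $\epsilon$. Letting $\epsilon$ decrease slowly with $m$ gives a PUAC algorithm. ■

### B. Necessity

*Theorem 5:* Suppose $\mathcal H$ is totally bounded in the pseudometric

$$\int\max_y|\ell(y,h(x))-\ell(y,g(x))|\,P(dx).$$

Then a model-free PUAC algorithm exists if and only if the model-free shrinking width property holds.

The assumption is implied by the covering and Lipschitz hypotheses of [17, Theorem 8].

*Proof:* Sufficiency is Theorem 4. Suppose the property fails for $\epsilon$ and $Q$, and let $h_1,\dots,h_k$ be an $\epsilon/2$-cover of $\mathcal H$. For each $j$, there is $R_j\in\mathcal R$ with visible law $Q$ such that $R_j^n[K_n(h_j,\epsilon)]$ does not tend to zero. This sequence is nonincreasing and submultiplicative, so all its terms equal one.

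Fix an algorithm and a sample size $m$. For some $j$, its output is within $\epsilon/2$ of $h_j$ with $Q^m$-probability at least $1/k$. Draw $(\mathbf z,\mathbf y)$ from $R_j^m$. Almost surely, the labels are generated by some $\overline P$ for which $h_j$ is $\epsilon$-bad. With probability at least $1/k$, the output is therefore $\epsilon/2$-bad for that $\overline P$. Since $\mathbf z$ has law $\mu^m$, the failure probability at accuracy $\epsilon/2$ is at least $1/k$ for every $m$. ■

## VII. Conclusions

The shrinking width property has been shown to characterize PUAC learnability under adversarial corruption of randomly chosen labels, at every rate below one half. The sample size grows at most quadratically, and a superlinear power is unavoidable at every positive rate. The worst-case exponent has been found to first order as $\alpha\to0$, and in the limit as $\alpha\to1/2$. Model-free PUAC learnability has been defined, and characterized for finite label sets and totally bounded hypothesis classes.

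The exact exponent at a fixed $\alpha$ is not determined here; Corollary 1 locates $1/(g-1)$ within one of $\beta$. It is also open how Theorem 5 should be extended to infinite label sets, or to hypothesis classes that are not totally bounded.
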